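# The slow periods of rational learning with exchangeable beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under absolute continuity, Bayesian forecast errors vanish faster than $1/\sqrt t$ outside a set of periods of density zero. We determine how large and how numerous the exceptional errors can be when the outcomes are i.i.d. on a countable set and the belief is exchangeable. For every nondegenerate true distribution and every $m\le n/2$, we find the exact worst-case almost sure rate of the $m$-th largest error in the dyadic block of periods $[n,2n)$. If the outcome probabilities decay like $a^{-\alpha}$, with $1<\alpha<3/2$, the best exponent that holds in all periods is $(2\alpha-2)/(2\alpha-1)$, which is less than $1/2$. The lower bounds hold even when the prior probability of the truth is arbitrarily close to one.

**Key words:** Rational learning, weak merging, exchangeability, lower bounds

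## 1. Introduction

When the true measure is absolutely continuous with respect to the belief, forecasts eventually become accurate (Blackwell and Dubins (1962)). This fact underlies the theory of rational learning in games (Kalai and Lehrer (1993)). Sandroni and Smorodinsky (1999) found the speed: the error in period $t$ is $o(t^{-1/2})$, with density one. Their argument shows that the squared errors are summable. Hence the $m$-th largest error between periods $n$ and $2n$ is $o(m^{-1/2})$. For the largest error this gives no rate.

They also showed that "with density one" cannot be deleted. The belief in their example depends on the calendar: it expects a fair coin to be biased in the periods $j^4$. One may therefore hope that the slow periods disappear in the standard model of learning, where outcomes are i.i.d., the agent knows this, and her prior gives positive probability to their true distribution $p$.

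This paper determines how far their result can be improved in that model, with finitely or countably many outcomes. The answer is an explicit quantity $\rho_n(m)$, computed from $p$. Let $n$ range over the powers of two, and assume that $p$ is not a point mass.

1. For every prior with an atom at $p$, the $m$-th largest error in $[n,2n)$ is almost surely $o(\rho_n(m))$, uniformly in $m$.
2. For all $m_n\le n/2$ and $r_n=o(\rho_n(m_n))$, there is a prior for which, almost surely, the $m_n$-th largest error is not $O(r_n)$. Its atom at $p$ can be arbitrarily close to one.
3. With finitely many outcomes, the exact rate in all periods is $\sqrt{\log\log t/t}$. With countably many it can be slower by a power of $t$, and no rate is valid for all $p$.

For instance, let the $a$-th outcome have probability of order $a^{-5/4}$. If $v<1/3$, the error exceeds $t^{-v}$ only finitely often. If $1/3\le v<1/2$, the worst-case number of such periods up to $t$ has growth exponent exactly $4v-1$.

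The closest per-period bounds that we know for a prior with an atom at the truth are those stated by Hutter (2007). They hold in expectation and concern finitely many outcomes. Iterated logarithms have been associated with mixtures of likelihood ratios since Robbins and Siegmund (1970).

Our rate comes from goodness-of-fit testing. The role of $\sum p_a^{2/3}$ in that problem is due to Valiant and Valiant (2017); see also Chhor and Carpentier (2020). The dependence on the error probability was found by Diakonikolas, Gouleakis, Peebles and Price (2017) for the worst $p$, and by Zhang (2026) for each $p$. We claim no new testing rate. The use of tests to bound a posterior follows Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000).

The main contribution is the lower bound. It does not follow from a lower bound for testing, because hypotheses that are hard to refute can cancel in the forecast. We need a prior under which one false hypothesis takes the lead late and keeps it for a prescribed time. We combine the random signs used in testing (Paninski (2008)) with a random codebook and a likelihood threshold, as in variable-length coding (Polyanskiy, Poor and Verdú (2011)). Abrupt changes in a posterior mean are also studied by Niles-Weed and Zadik (2020). There the posterior finds the true signal, whereas here it must move toward a false one, infinitely often.

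Section 2 illustrates the mechanism. Sections 3 and 4 give the definitions, and section 5 records what absolute continuity means in this model. Section 6 states the results and section 7 applies them to a game. The main proofs are in the appendix.

## 2. Motivating example

Fix $n$ and a prime $k$ much larger than $n^2$. An outcome is a pair $(x,y)$ of residues modulo $k$, and in truth it is uniform. The agent gives probability $1/2$ to the truth. With the remaining probability she believes that $x$ is uniform and $y=f(x)$, where $f$ is an unknown, uniformly drawn polynomial of degree less than $n$. This is the secret-sharing scheme of Shamir (1979).

With high probability the first $n$ values of $x$ are distinct. The two theories then explain the data equally well, and each retains probability $1/2$. After $t<n$ observations the forecast is within $t/k$ of the truth in total variation. After $n$ observations only one polynomial fits, and the error jumps to $(1-1/k)/2$. The next observation refutes that polynomial with probability $1-1/k$.

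Thus a belief that ignores the order of the observations can make a large error at a late date. In this example, however, the true distribution depends on the date. Our problem is to find what can happen infinitely often for one fixed distribution.

## 3. The basic set-up

Let $\Sigma$ be a finite or countable set, and let $X_1,X_2,\dots$ be the successive outcomes. The true measure is $\mu=p^\infty$, where $p$ gives positive probability to at least two outcomes. Label the outcomes in the support of $p$ so that $p_1\ge p_2\ge\cdots$. If the support is finite, set $p_a=0$ for the unused labels.

The belief is exchangeable. By de Finetti's theorem it has the form $\tilde\mu=\int q^\infty\,\pi(dq)$, where the prior $\pi$ is a probability measure on the distributions over $\Sigma$. Let

$$L_t(q)=\prod_{s\le t}\frac{q(X_s)}{p(X_s)},\qquad M_t=\int L_t(q)\,\pi(dq),\qquad \pi_t(dq)=\frac{L_t(q)\,\pi(dq)}{M_t}.$$

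Thus $\pi_t$ is the posterior. Under $\mu$, every mixture of the processes $L_t(q)$ is a nonnegative supermartingale. We often use Ville's inequality: a nonnegative supermartingale that starts at $x$ reaches the level $y$ with probability at most $x/y$.

For a vector $x$, let $\|x\|=\frac12\sum_a|x_a|$. Logarithms are natural. The symbol $\asymp$ denotes equality up to positive factors that depend only on $p$.

## 4. Notions of convergence

After $t$ observations, the forecast of the next $l$ outcomes is $F_t^l=\int q^l\,\pi_t(dq)$, where $q^l$ is the product measure. Its error is

$$d_l(t)=\|F_t^l-p^l\|.$$

**Definition 1.** *Let $n\ge16$ be a power of two and let $1\le m\le n$. Then $D^l_n(m)$ is the $m$-th largest of the errors $d_l(n),\dots,d_l(2n-1)$.*

Limits involving $D_n^l$ are taken along the powers of two. A bound on $D^l_n(1)$ is a rate in all periods. At the other extreme, weak merging at the rate $t^{-1/2}$ with density one means that, $\mu$-a.s., $\sqrt n\,D^l_n(\lceil\delta n\rceil)\to0$ for all $l$ and all $\delta\in(0,1)$.

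For $n\ge16$ and integers $N\ge0$, let

$$\lambda_n=\log\log n,\qquad S_N=\sum_{a\le N}p_a^{2/3},\qquad T_N=\sum_{a>N}p_a .$$

**Definition 2.** *The critical rate is $\rho_n(m)=b_n(m)+G_n(m)$, where*

$$b_n(m)=\min\left\{\sqrt{\frac{\lambda_n}{n}},\ \frac1{\sqrt m}\right\},\qquad
G_n(m)=\inf_{N\ge0}\left[\frac{\lambda_n^{1/4}S_N^{3/4}}{\sqrt n}+\min\left\{T_N,\sqrt{\frac{T_N}{m}}\right\}\right].\tag{1}$$

The first term in the brackets accounts for errors about the $N$ most frequent outcomes. The second accounts for errors about the remaining outcomes that occur in $m$ periods. Taking $N=0$ shows that $G_n(m)\le m^{-1/2}$.

## 5. Absolute continuity for exchangeable beliefs

Fix $l$ and define

$$h_t^2=\sum_{x\in\Sigma^l}\left(\sqrt{F_t^l(x)}-\sqrt{p^l(x)}\right)^2 .$$

The following facts are standard. The last is an instance of the criterion of Kabanov, Liptser and Shiryaev (1977).

**Proposition 1.** *The true measure is absolutely continuous with respect to the belief if and only if $w=\pi(\{p\})>0$. In that case, $\mu$-a.s., $M_t\to w$ and $\sum_t h_t^2<\infty$.*

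*Proof:* The event that the empirical frequencies converge to $p$ has probability one under $\mu$, and probability zero under $q^\infty$ for $q\ne p$. So $\tilde\mu-w\mu$ is singular to $\mu$. This gives the equivalence, and it shows that the density process $M_t-w$ tends to zero $\mu$-a.s.

Next, $M_t\ge w$ and

$$E\left[\sqrt{M_{t+l}}\mid X_1,\dots,X_t\right]=\sqrt{M_t}\,(1-h_t^2/2).$$

Taking expectations and summing over $t$ gives $\sum_tEh_t^2\le2l/\sqrt w$. *q.e.d.*

## 6. Main results

Throughout this section the true measure and the belief are as in section 3.

**Proposition 2.** *If $\pi(\{p\})>0$, then for every $l$, $\mu$-a.s.,*

$$\max_{1\le m\le n}\frac{D_n^l(m)}{\rho_n(m)}\longrightarrow0 .$$

**Proposition 3.** *Let $1\le m_n\le n/2$ be integers, let $r_n>0$ satisfy $r_n/\rho_n(m_n)\to0$, and let $0<\eta<1$. There is a prior, concentrated on countably many distributions, such that $\pi(\{p\})\ge1-\eta$ and, $\mu$-a.s.,*

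$$\limsup_n\frac{D_n^1(m_n)}{r_n}=\infty .$$

*Each of these distributions $q$ satisfies $|q_a-p_a|\le p_a/100$ for all $a$.*

Both propositions are proved in the appendix. Since $\rho_n(m)\le2/\sqrt m$, the case $m=\lceil\delta n\rceil$ of proposition 2 recovers the theorem of Sandroni and Smorodinsky in this model. The case $m=1$ gives the exact speed when no period is excluded.

**Corollary 1.** *Let*

$$\rho_t=\rho_t(1)=\sqrt{\frac{\log\log t}{t}}+\inf_{N\ge0}\left[\frac{(\log\log t)^{1/4}}{\sqrt t}\Big(\sum_{a\le N}p_a^{2/3}\Big)^{3/4}+\sum_{a>N}p_a\right].$$

*If $\pi(\{p\})>0$, then $d_l(t)=o(\rho_t)$ $\mu$-a.s., for every $l$. If $0<r_t=o(\rho_t)$, there are priors with $\pi(\{p\})$ arbitrarily close to one for which $\limsup_t d_1(t)/r_t=\infty$ $\mu$-a.s.*

*Proof:* For $n\le t<2n$ we have $\rho_t\le\rho_n\le\sqrt2\rho_t$. Apply proposition 2, and apply proposition 3 to the maximum of $r_t$ over each block. *q.e.d.*

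Up to constant factors, $\rho_t$ is the least distance at which $t$ observations distinguish $p$ from all alternatives with error probabilities at most $1/\log t$ (see the remark after lemma A.2). So the worst-case speed of learning in all periods is the speed of testing. The following examples evaluate it.

*Example 1. Light tails cost an iterated logarithm.*

Suppose that $\sum_ap_a^{2/3}<\infty$, as is the case when $\Sigma$ is finite. Taking $N=0$ and $N\to\infty$ in (1) gives $\rho_n(m)\asymp b_n(m)$. Thus $\rho_t\asymp\sqrt{\log\log t/t}$.

*Example 2. Heavy tails cost a power of $t$.*

Let $p_a\asymp a^{-\alpha}$ with $\alpha>1$, so that $T_N\asymp(N+1)^{1-\alpha}$. If $\alpha>3/2$, example 1 applies. If $\alpha=3/2$, then $S_N\asymp\log(N+1)$ and $\rho_t\asymp\lambda_t^{1/4}(\log t)^{3/4}/\sqrt t$.

If $\alpha<3/2$, then $S_N^{3/4}\asymp N^{(3-2\alpha)/4}$. The first term in the brackets of (1) balances $T_N$ at $N\asymp(n^2/\lambda_n)^{1/(2\alpha-1)}$. It balances $\sqrt{T_N/m}$ at $N\asymp n^2/(m^2\lambda_n)$. Hence, for $m\le n/\sqrt{\lambda_n}$,

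$$G_n(m)\asymp\min\left\{\Big(\frac{\sqrt{\lambda_n}}{n}\Big)^{\gamma},\ \frac1{\sqrt m}\Big(\frac{m\sqrt{\lambda_n}}{n}\Big)^{\alpha-1}\right\},\qquad\gamma=\frac{2\alpha-2}{2\alpha-1}.\tag{2}$$

In particular, $\rho_t\asymp(\sqrt{\lambda_t}/t)^\gamma$. As $\alpha$ varies, $\gamma$ takes every value in $(0,1/2)$. Formula (2) also counts the slow periods.

**Corollary 2.** *Let $p_a\asymp a^{-\alpha}$ with $1<\alpha<3/2$, and let $\pi(\{p\})>0$. Let $C_v(t)$ be the number of periods $1\le s\le t$ with $d_1(s)>s^{-v}$. If $v<\gamma$, then $C_v(t)$ is bounded $\mu$-a.s. If $\gamma\le v<1/2$, then $\mu$-a.s.*

$$\limsup_t\frac{\log(1+C_v(t))}{\log t}\le\kappa,\qquad\text{where }\kappa=1-\frac{1-2v}{3-2\alpha}.$$

*For each such $v$, equality holds $\mu$-a.s. for some priors with $\pi(\{p\})$ arbitrarily close to one.*

*Proof:* The first claim follows from corollary 1. Let $\gamma\le v<1/2$. At $m=n^\kappa$, the second expression in (2) equals $n^{-v}\lambda_n^{(\alpha-1)/2}$, and this expression is proportional to $m^{\alpha-3/2}$.

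So $\rho_n(\lceil n^{\kappa'}\rceil)=o(n^{-v})$ whenever $\kappa<\kappa'<1$, and proposition 2 gives the upper bound. Also $n^{-v}=o(\rho_n(\lceil n^\kappa\rceil))$. Proposition 3 then gives a prior for which infinitely many blocks contain at least $n^\kappa$ errors above $n^{-v}$. *q.e.d.*

At $v=\gamma$ we have $\kappa=\gamma>0$. The worst-case count therefore jumps from a bounded number to a positive power of $t$.

*Example 3. No rate is valid for every true distribution.*

Let $0<r_t\to0$. Choose increasing integers $t_j\ge16$ such that $r_t\le4^{-j}$ for $t\ge t_j$. Let $p$ spread mass $2^{-j}$ evenly over a group of $4^jt_{j+1}^2$ outcomes, for $j=1,2,\dots$

Take $t_j\le t<t_{j+1}$. If the first $N$ outcomes include all of group $j$, then $S_N^{3/4}\ge\sqrt{t_{j+1}}$. If they do not, then $T_N\ge2^{-j}$. Hence $\rho_t\ge2^{-j}$, and $r_t=o(\rho_t)$. By corollary 1, the rate $r_t$ fails almost surely for some exchangeable belief that satisfies absolute continuity.

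## 7. An application to learning a stationary strategy

The lower bound applies even when the opponent has two actions and the only uncertainty concerns his strategy.

In every period a public state $s$ is drawn independently from a known distribution $\phi$ on a countable set. Two players then choose heads or tails, and both choices are observed. Player 1 receives $1$ if the choices agree and $-1$ otherwise. Player 2 has a constant payoff and tosses a fair coin in every state. Player 1 believes that player 2's mixed action depends only on the current state, and she has a prior over such strategies. In her view, her actions affect neither his behavior nor her information. Myopic best replies are therefore optimal for every discount factor.

Let an outcome consist of the state and player 2's action. Then $p(s,H)=p(s,T)=\phi(s)/2$, and player 1's belief is exchangeable. Label the outcomes so that $2j-1$ and $2j$ share a state. The distributions constructed in the appendix move probability only within these pairs. Each of them thus preserves $\phi$ and describes a stationary strategy of player 2. Propositions 2 and 3 consequently hold for priors over stationary strategies.

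Let $\beta_t(s)$ be player 1's probability of heads in state $s$. Before the next state is drawn, she expects the payoff

$$\sum_s\phi(s)\,|2\beta_t(s)-1|=2d_1(t),$$

whereas her true expected payoff is zero. So $\rho_t$ is the exact worst-case rate at which her overestimate disappears, over priors with an atom at the true strategy. If $\phi(s)\asymp s^{-5/4}$, this rate is $t^{-1/3}(\log\log t)^{1/6}$. It remains so if she considers only strategies whose probabilities lie between $0.495$ and $0.505$.

## 8. Appendix

The first lemma provides a test in the form that we need. Its quadratic statistic is of the kind used by Valiant and Valiant (2017). For $N$ at most the size of the support of $p$, let

$$\Delta_N(q)=\sum_{a\le N}(p_a-q_a)^+ .$$

**Lemma A.1.** *Let $1\le\lambda\le n$ and $\zeta=\sqrt{\lambda/n}+\lambda^{1/4}S_N^{3/4}/\sqrt n$. Let $P_q$ be the law of an i.i.d. sample from $q$ whose size is an independent Poisson variable with mean $n$. There is an event $A$, determined by the sample, such that for every $q$*

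$$P_p(A^c)\le2e^{-3\lambda},\qquad P_q(A)\le\exp\left\{\lambda\Big(6-\frac{\Delta_N(q)}{2048\,\zeta}\Big)\right\}.$$

*Proof:* All sums and products are over $a\le N$. The counts $Y_a$ are independent Poisson variables with means $x_a=nq_a$. Put

$$y_a=np_a,\qquad s=\frac{\lambda}{n\zeta},\qquad z_a=s(y_a-x_a)^+,\qquad\omega_a=s^{2/3}y_a^{1/3}.$$

By the definition of $\zeta$,

$$s\le1,\qquad ns^2\le\lambda,\qquad\sum\omega_a^2\le\lambda,\qquad\sum z_a=\lambda\Delta_N(q)/\zeta .$$

Call $a$ *intermediate* if $s\le y_a\le s^{-2}$. Let $U_1$ be the sum of those $z_a$ that are at least $2$. Let $U_2$ be the sum of the $z_a<2$ with $a$ intermediate. If $y_a<s$, then $z_a\le sy_a\le\omega_a^2$. At most $ns^2$ indices have $y_a>s^{-2}$. Hence

$$U_1+U_2\ge\lambda\Delta_N(q)/\zeta-3\lambda.\tag{3}$$

*Part 1: a statistic for $U_1$.* Let $Z_a=s(y_a-Y_a)$ and $g_a=e^{Z_a}-Z_a$. Then $g_a\ge\max\{1,e^{Z_a}/2\}$ and $E_pg_a=E_pe^{Z_a}\le e^{s^2y_a}$. If $z_a\ge2$, then $x_a<y_a$ and

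$$E_q(1/g_a)\le2\exp\{-sy_a+x_a(e^s-1)\}\le2e^{s^2y_a-z_a}\le e^{s^2y_a-z_a/2}.$$

So $g=\prod g_a$ satisfies $E_pg\le e^\lambda$ and $E_q(1/g)\le e^{\lambda-U_1/2}$.

*Part 2: a statistic for $U_2$.* Fix an intermediate $a$ and drop the subscript from $x,y,z,\omega,Y$. Note that $\omega\le\min\{1,y\}$. With $c_0=1/256$, let

$$f_a=1+c_0\,\omega\,\frac{(Y-y)^2-Y}{y},\qquad W=c_0\,\omega\,\frac{(x-y)^2}{y}.$$

Since $(Y-y)^2-Y\ge-y-1/4$, we have $f_a\ge1/2$. The variable $(Y-y)^2-Y$ has mean $(x-y)^2$ and variance $2x^2+4x(x-y)^2$. Also $c_0\omega x/y\le c_0\omega+\sqrt{c_0W}$. It follows that

$$E_qf_a=1+W,\qquad\operatorname{Var}_qf_a\le4c_0^2\omega^2+8c_0W+4\sqrt{c_0}\,W^{3/2}.$$

Apply the identity $1/f=1/k-(f-k)/k^2+(f-k)^2/(k^2f)$ with $k=1+W$. Since $\sqrt W\le(1+W)/2$ and $16c_0+4\sqrt{c_0}\le1/2$, we obtain

$$E_q(1/f_a)\le\frac1{1+W}+\frac{2\operatorname{Var}_qf_a}{(1+W)^2}\le1+8c_0^2\omega^2-\frac{W}{2(1+W)}.$$

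The right side is always at most $e^{\omega^2}$. Moreover, $s^2y=\omega^3$ gives $W\ge c_0z^2/\omega^2\ge c_0(z-\omega^2)$. If $z<2$, then

$$\frac W{1+W}\ge\frac{\min\{W,1\}}2\ge\frac{c_0(z-\omega^2)}2,$$

and so $E_q(1/f_a)\le e^{\omega^2-c_0z/4}$. The product $f$ of the $f_a$ over the intermediate indices therefore satisfies $E_pf=1$ and $E_q(1/f)\le e^{\lambda-c_0U_2/4}$.

*Part 3.* Let $A=\{g\le e^{4\lambda},\ f\le e^{4\lambda}\}$. Markov's inequality gives $P_p(A^c)\le2e^{-3\lambda}$ and

$$P_q(A)\le\exp\{5\lambda-c_0\max\{U_1,U_2\}/4\}.$$

Now use (3). *q.e.d.*

We next describe the false hypotheses. Let $\theta=1/100$. Given numbers $0\le\delta_j\le\theta p_{2j}$ and independent fair signs $\sigma_j$, a *perturbation* is the random distribution

$$q_{2j-1}=p_{2j-1}+\sigma_j\delta_j,\qquad q_{2j}=p_{2j}-\sigma_j\delta_j .$$

It has the same support as $p$. Let $I_j=\delta_j^2(1/p_{2j-1}+1/p_{2j})$, with $I_j=0$ if $\delta_j=0$. The numbers

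$$\varepsilon=\|q-p\|=\sum_j\delta_j,\qquad I=\sum_a\frac{(q_a-p_a)^2}{p_a}=\sum_jI_j$$

do not depend on the signs. The Cauchy–Schwarz inequality gives $I\ge4\varepsilon^2$.

For fixed signs, $L_t(q)$ is a $\mu$-martingale with second moment $(1+I)^t$. Let $\bar L_t$ be its average over the signs. Using two independent copies of $q$,

$$E_\mu\bar L_t^2=E_\sigma\Big(1+\sum_j\sigma_jI_j\Big)^t\le\prod_j\cosh(tI_j)\le\exp\Big\{\frac{t^2}2\sum_jI_j^2\Big\}.\tag{4}$$

**Lemma A.2.** *There is $c_1>0$, depending only on $p$, with the following property. For all $n\ge16$ and $1\le m\le n$, there is a perturbation with $\varepsilon\ge c_1\rho_n(m)$ and $mI\le2\theta^2$ that satisfies one of these conditions:*

*(a) $nI\le\lambda_n/2$;*

*(b) $nI\ge\lambda_n$ and $n^2\sum_jI_j^2\le\lambda_n/8$.*

*Proof:* Write $\lambda,b,G,\rho$ without their arguments. Suppose first that $G<(4/\theta)\sqrt{\lambda/n}$. Since $G\le m^{-1/2}$, we have $\rho\le(1+4/\theta)b$. Take $\delta_1=\theta p_2b$ and $\delta_j=0$ for $j>1$. Then $\varepsilon=\theta p_2b$ and $I\le\theta^2b^2$. This proves the claim, with (a).

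Suppose now that $G\ge(4/\theta)\sqrt{\lambda/n}$, so that $\rho\le2G$. For $x>0$ define

$$R_a(x)=\min\{p_a,x^{1/3}p_a^{2/3}\},\qquad R(x)=\sum_aR_a(x),\qquad u(x)=\min\{1,(mR(x))^{-1/2}\}.$$

The function $n^2u^4xR$ is continuous. It tends to $0$ as $x\to0$ and to $\infty$ as $x\to\infty$. Fix $x$ at which it equals $\lambda$. Then

$$(uR)^4=\frac{\lambda R^3}{n^2x},\qquad uR=\min\{R,\sqrt{R/m}\}.\tag{5}$$

Let $N$ be the number of outcomes with $p_a>x$, so that $R=x^{1/3}S_N+T_N$. By (5), each of the two terms in the brackets of (1) is at most $uR$. Hence $G\le2uR$.

If $R\le2x^{1/3}$, then (5) would give $G\le2(8\lambda/n^2)^{1/4}\le4\sqrt{\lambda/n}$, contrary to our assumption. So $R_1\le x^{1/3}<R/2$. Since $R_a$ is nonincreasing in $a$,

$$\sum_jR_{2j}\ge(R-R_1)/2\ge R/4 .$$

Take $\delta_j=\theta uR_{2j}$. Then $\varepsilon\ge\theta G/8$, and so $nI\ge4n\varepsilon^2\ge\lambda$. Finally, $I_j\le2\theta^2u^2R_{2j}^2/p_{2j}$, while $R_a\le p_a$ and $R_a^3\le xp_a^2$. Therefore

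$$I\le2\theta^2u^2R\le\frac{2\theta^2}m,\qquad\sum_jI_j^2\le4\theta^4u^4xR=\frac{4\theta^4\lambda}{n^2}.$$

This proves the claim, with (b). *q.e.d.*

*Remark.* These lemmas justify the description of $\rho_n$ as a testing distance. We have $\|q-p\|\le\Delta_N(q)+T_N$, and a Poisson variable with mean $n/2$ exceeds $n$ with probability at most $2/n$. So for large $n$, lemma A.1 gives a test with errors at most $1/\log n$ against all $q$ beyond a constant multiple of $\rho_n$. Conversely, the perturbation in lemma A.2 has $E_\mu\bar L_n^2\le\sqrt{\log n}$. By the Cauchy–Schwarz inequality, a test of level $1/\log n$ has average power at most $(\log n)^{-1/4}$ against it.

The next lemma is the main step. It turns a perturbation that is hard to detect into a run of wrong forecasts. For a finite measure $\nu$ on distributions, let

$$V_t(\nu)=\int L_t(q)\,(q-p)\,\nu(dq).$$

This vector is linear in $\nu$, and $d_1(t)=\|V_t(\pi)\|/M_t$. Below, $P$ is the joint law of the outcomes, drawn from $\mu$, and of auxiliary randomizations independent of them.

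**Lemma A.3.** *There is $c>0$, depending only on $p$, such that the following holds for every sufficiently large power of two $n$ and every $1\le m\le n/2$. There are a number $B\in[1,\sqrt{\log n}]$, a random prior $\nu$ on finitely many realizations of a perturbation, and an event $\mathcal E$ determined by the draws defining $\nu$ and by $X_1,\dots,X_{2n}$, such that:*

1. *On $\mathcal E$, at least $2m$ periods $t\in[n,2n)$ satisfy $\|V_t(\nu)\|\ge cB\rho_n(m)$.*
2. *Let $H$ be an event determined by the first $\lfloor n/\lambda_n^2\rfloor$ outcomes and by auxiliary randomizations independent of the draws defining $\nu$. Then*
$$P(\mathcal E\cap H)\ge\frac{P(H)-1/4}{4B}.$$

*Proof:* Take the perturbation of lemma A.2 and write $\lambda=\lambda_n$.

Suppose first that $nI\le10^6$. Then $c_1\rho_n(m)\le\varepsilon\le500/\sqrt n$. Let $B=1$, and let $\nu$ be the point mass at the distribution $q$ that moves probability $\theta p_2/\sqrt n$ from outcome 2 to outcome 1. Let $\mathcal E$ be the event that $L_t(q)\ge1/2$ for all $t\le2n$. Kolmogorov's inequality for martingales gives $P(\mathcal E^c)\le4(e^{2\theta^2}-1)<1/4$. Both claims follow.

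From now on let $nI>10^6$. Then $m\le2\theta^2/I\le n/4$. Put

$$B=\min\{e^{\lambda/2},e^{0.6nI}\},\qquad K=\lceil e^{0.6nI}/B\rceil,\qquad\Lambda=KB .$$

Thus $0.6nI\le\log\Lambda\le0.7nI$. In case (a) of lemma A.2 we have $K=1$, and in case (b) we have $B=e^{\lambda/2}$.

Draw $K$ independent copies $q^{(1)},\dots,q^{(K)}$ of the perturbation, and let $\nu$ give weight $1/K$ to each. Define

$$\tau_i=\inf\{t:L_t(q^{(i)})\ge\Lambda\},\qquad W_t^i=\sum_{k\ne i}L_t(q^{(k)}),$$

$$A_i=\{n<\tau_i\le3n/2,\ \text{ and } W_t^i\le\Lambda/8\text{ for all }t\le\tau_i\}.$$

The events $A_i$ are disjoint. Indeed, if $\tau_i\le\tau_k<\infty$ and $i\ne k$, then $W^k_{\tau_i}\ge\Lambda$, so $A_k$ fails.

*Step 1: $A_i$ is likely when hypothesis $i$ generates the data.* Let $Q_i$ have density $L_{2n}(q^{(i)})$ with respect to $P$. Under $Q_i$, given the draws, the first $2n$ outcomes are i.i.d. with law $q^{(i)}$.

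Put $x_a=q^{(i)}_a/p_a-1$, so that $|x_a|\le\theta$. An increment of $\log L_t(q^{(i)})$ has mean

$$\sum_ap_a\big[(1+x_a)\log(1+x_a)-x_a\big]\in[0.49I,\,0.51I].$$

Its second moment is at most $I$, because $(1+x)\log^2(1+x)\le x^2$. By Kolmogorov's inequality, $\log L_t(q^{(i)})$ stays within $0.01nI$ of its mean for all $t\le2n$, except with probability at most $2\cdot10^4/(nI)\le0.02$. When it does, it is at most $0.52nI$ up to period $n$ and at least $0.725nI$ in period $3n/2$. Hence

$$Q_i(n<\tau_i\le3n/2)\ge0.98 .$$

Let $O_i$ be the event that $W^i_t>\Lambda/8$ for some $t\le2n$. In case (a) it is empty. In case (b), Ville's inequality gives $P(O_i)\le8/B$. The event $O_i$ does not involve $q^{(i)}$, so we may average the density over $q^{(i)}$. By (4),

$$Q_i(O_i)=E[\bar L_{2n}1_{O_i}]\le\big(E\bar L_{2n}^2\cdot8/B\big)^{1/2}\le\big(8e^{-\lambda/4}\big)^{1/2}.$$

In both cases $n^2\sum_jI_j^2\le\lambda^2$. With $n'=\lfloor n/\lambda^2\rfloor$, the same averaging gives

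$$|Q_i(H)-P(H)|\le E|\bar L_{n'}-1|\le\big(e^{1/(2\lambda^2)}-1\big)^{1/2}.$$

The last two bounds tend to zero, uniformly in $m$ and $H$. So $Q_i(A_i\cap H)\ge P(H)-1/4$ for large $n$.

*Step 2: return to the true measure.* The event $A_i\cap H$ is determined by the randomizations and the outcomes up to $\tau_i$. On it, $L_{\tau_i}(q^{(i)})\le(1+\theta)\Lambda\le2KB$. Therefore

$$P(A_i\cap H)=E_{Q_i}\left[\frac{1_{A_i\cap H}}{L_{\tau_i}(q^{(i)})}\right]\ge\frac{P(H)-1/4}{2KB}.\tag{6}$$

*Step 3: the lead persists.* Let $\mathcal E_i$ be the event that $A_i$ occurs and that

$$L_t(q^{(i)})\ge3\Lambda/4\quad\text{and}\quad W^i_t\le\Lambda/2\qquad\text{for }\tau_i\le t<\tau_i+2m .$$

These $2m$ periods lie in $[n,2n)$. On $A_i$, condition on all randomizations and on the outcomes up to $\tau_i$. By Kolmogorov's inequality, the first requirement fails with probability at most

$$16\big((1+I)^{2m}-1\big)\le16(e^{4\theta^2}-1)<1/4.$$

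By Ville's inequality, the second fails with probability at most $1/4$. Thus $P(\mathcal E_i\cap H)\ge P(A_i\cap H)/2$.

Let $\mathcal E$ be the disjoint union of the $\mathcal E_i$. Summing (6) over $i$ proves claim 2. Every $q^{(k)}$ is at distance exactly $\varepsilon$ from $p$. So on $\mathcal E_i$, in each of the $2m$ periods above,

$$\|V_t(\nu)\|\ge\frac\varepsilon K\big(L_t(q^{(i)})-W_t^i\big)\ge\frac{\varepsilon B}4 .$$

This proves claim 1. *q.e.d.*

*Proof of Proposition 2:* Fix $l$, let $w=\pi(\{p\})$, and put

$$\beta_n=\sup_{t\ge n}(M_t-w)+e^{-\lambda_n}+\Big(\sum_{t\ge n}h_t^2\Big)^{1/2}.$$

By proposition 1, $\beta_n\to0$ almost surely. Fewer than $m$ periods in $[n,2n)$ have $h_t>\beta_n/\sqrt m$.

If $m>n/\lambda_n$, then $\rho_n(m)\ge m^{-1/2}$. Since $d_l(t)\le h_t$, this gives $D_n^l(m)\le\beta_n\rho_n(m)$.

For $m\le n/\lambda_n$ it suffices to treat powers of two. Rounding $m$ down to a power of two does not decrease $D^l_n(m)$, and it multiplies $\rho_n(m)$ by at most $\sqrt2$. For each such pair $(n,m)$, choose $N$ so that the bracket in (1) is at most $\rho_n(m)$. Apply lemma A.1 with $\lambda=\lambda_n$ to the first $J$ outcomes, where $J$ is an independent Poisson variable with mean $n/2$. The resulting $\zeta$ is at most $3\rho_n(m)$.

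By that lemma, there is an absolute constant $C\ge1$ such that

$$\frac{\Delta_N(q)}\zeta\,P_q(A)\le e^{-4\lambda}\qquad\text{whenever }\Delta_N(q)>C\zeta .$$

Consider the nonnegative supermartingale

$$Z_t=\int_{\{\Delta_N>C\zeta\}}\frac{\Delta_N(q)}\zeta\,L_t(q)\,\pi(dq).$$

Since $E[L_J(q)1_A]\le P_q(A)$, we have $E[Z_J1_A]\le e^{-4\lambda}$. Ville's inequality, applied from period $J$ on, yields

$$\mu\Big(\sup_{t\ge n}Z_t>e^{-\lambda}\Big)\le P(J>n)+P_p(A^c)+e^{-3\lambda}\le\frac2n+\frac3{(\log n)^3}.$$

For $n=2^k$ there are at most $k+1$ values of $m$, so these bounds are summable over all pairs. By the Borel–Cantelli lemma, almost surely, for all large $n$, all these $m$ and all $t\ge n$,

$$\int\Delta_N\,d\pi_t\le\frac\zeta w\big(C(M_t-w)+Z_t\big)\le\frac{C\zeta\beta_n}w.\tag{7}$$

Let $\Gamma=\{1,\dots,N\}^l$. We split the sum $d_l(t)=\sum_x(p^l(x)-F_t^l(x))^+$ into its parts on $\Gamma$ and on $\Gamma^c$. For every $q$,

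$$\sum_{x\in\Gamma}(p^l(x)-q^l(x))^+\le\Big(\sum_{a\le N}p_a\Big)^l-\Big(\sum_{a\le N}\min\{p_a,q_a\}\Big)^l\le l\Delta_N(q).$$

By convexity and (7), the part on $\Gamma$ is at most $lC\zeta\beta_n/w$.

We bound the other part in two ways, using $p^l(\Gamma^c)\le lT_N$. First, $F_t^l\ge(w/M_t)p^l$, so it is at most $lT_N\beta_n/w$. Second, $(x-y)^+\le2\sqrt x\,|\sqrt x-\sqrt y|$, so by the Cauchy–Schwarz inequality it is at most $2\sqrt{lT_N}\,h_t$.

Discard the fewer than $m$ periods with $h_t>\beta_n/\sqrt m$. We obtain

$$D_n^l(m)\le\frac{l\beta_n}w\Big(C\zeta+2\min\{T_N,\sqrt{T_N/m}\}\Big)\le\frac{l(3C+2)}w\,\beta_n\,\rho_n(m).$$

Since $\beta_n\to0$, the result follows. *q.e.d.*

*Proof of Proposition 3:* We draw a prior at random and show that some realization has the required property.

Let $n_k=2^{k^2}$. For large $k$, apply lemma A.3 to $(n_k,m_{n_k})$, with independent draws for different $k$. Denote the resulting objects by $B_k$, $\nu_k$ and $\mathcal E_k$. Then $1\le B_k\le k$, and $2n_{k-1}\le n_k/\lambda_{n_k}^2$ for large $k$.

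Since $\sum_k1/B_k=\infty$, there are successive disjoint finite sets $\mathcal K_1,\mathcal K_2,\dots$ of such large integers with

$$1\le\sum_{k\in\mathcal K_j}\frac1{B_k}\le2,\qquad r_{n_k}\le4^{-j}\rho_{n_k}(m_{n_k})\quad\text{for }k\in\mathcal K_j .$$

Let $u_j$ be the probability that $\mathcal E_k$ occurs for some $k\in\mathcal K_j$. For $k\in\mathcal K_j$, let $H_k$ be the event that no $\mathcal E_i$ with $i\in\mathcal K_j$ and $i<k$ occurs. Claim 2 of lemma A.3 applies to $H_k$, and $P(H_k)\ge1-u_j$. If $u_j\le3/4$, then

$$u_j=\sum_{k\in\mathcal K_j}P(\mathcal E_k\cap H_k)\ge\frac{3/4-u_j}4 .$$

So in every case $u_j\ge1/7$.

To prevent cancellation between different values of $k$, take further independent variables $\xi_k$, uniform on $\{0,1\}$. Let $\pi$ consist of the measure

$$\frac\eta2\sum_{j\ge1}2^{-j}\sum_{k\in\mathcal K_j}\frac{\xi_k}{B_k}\,\nu_k,$$

whose mass is at most $\eta$, together with an atom at $p$ that carries the remaining mass. This atom contributes nothing to $V_t(\pi)$.

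Fix $j$. Condition on the outcomes and on the draws defining all the $\nu_i$, and suppose that $k$ is the first element of $\mathcal K_j$ for which $\mathcal E_k$ occurs. Condition also on every $\xi_i$ with $i\ne k$. Write $n=n_k$.

By claim 1 of lemma A.3, there are $2m_n$ periods in $[n,2n)$ in which switching $\xi_k$ changes $V_t(\pi)$ by a vector of norm at least

$$\frac{c\eta}2\,2^{-j}\rho_n(m_n)\ge\frac{c\eta}2\,2^jr_n .$$

In each of these periods, at least one value of $\xi_k$ gives

$$\|V_t(\pi)\|\ge\frac{c\eta}4\,2^jr_n.\tag{8}$$

Hence one of the two values gives (8) in at least $m_n$ periods.

It follows that, for each $j$, with probability at least $1/14$ there is $k\in\mathcal K_j$ such that (8) holds in $m_{n_k}$ periods of $[n_k,2n_k)$. By the reverse Fatou lemma, with probability at least $1/14$ this happens for infinitely many $j$. By Fubini's theorem, we can fix a realization of $\pi$ for which it happens for infinitely many $j$ with positive $\mu$-probability.

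For this prior, $\sup_tM_t<\infty$ almost surely and $d_1(t)=\|V_t(\pi)\|/M_t$. So the event

$$\Big\{\limsup_nD_n^1(m_n)/r_n=\infty\Big\}$$

has positive $\mu$-probability. The error $d_1(t)$ is a symmetric function of $X_1,\dots,X_t$, so this event is invariant under finite permutations of the outcomes. By the zero–one law of Hewitt and Savage (1955), its probability is one. *q.e.d.*
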